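# The Randomness Required for On-line Set Cover, or How Many Coins It Takes to Beat Murphy's Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much randomness is needed in the on-line set cover problem of Awerbuch, Azar and Fiat, where $k$ out of $n$ sets are accepted irrevocably while at most $m\ge k$ elements arrive. Let $N=n/k$. An algorithm with fewer than $N$ equally likely seeds does no better than a deterministic one.

For $n^2\le m\le 2^{\sqrt N}$, the optimal ratio then descends a staircase. With $(d+\eta)N$ seeds, for a fixed integer $d\ge1$ and fixed $0<\eta<1$, it is
$$\Theta\big(\min\{N,(k\log m)^{1/d}\}+\log N\log m\big).$$
In the same range we determine, up to an additive constant, the number of random bits needed for a ratio of optimal order. We also show that a budget of $H\ge3$ coin tosses in expectation gives ratio $\Theta(\log N\log m\cdot\max\{1,(\log N)/H\})$. The matching algorithms use fixed, non-explicit expanders.

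## 1 Introduction

### 1.1 The Problem

There are $n$ sets, numbered $1,\dots,n$, and a budget $1\le k<n$. At most $m$ elements arrive one at a time. Each element $v$ reveals the nonempty *list* $F_v$ of the sets that contain it. The algorithm knows $n$, $m$ and $k$. It may accept a set at any moment, up to $k$ sets in all, and can never give one back. It earns one unit for $v$ if it accepts a member of $F_v$ before or upon the arrival of $v$.

Let $\mathrm{OPT}$ be the largest number of elements covered by $k$ sets. An algorithm is $R$-competitive if its expected profit is at least $\mathrm{OPT}/R$ on every fixed input.

Awerbuch, Azar and Fiat [AAF] showed that deterministic algorithms have ratio $\Theta(m/k)$, because demand for a set can vanish as soon as the set is accepted. They call this Murphy's law. Their algorithm MRT escapes it by drawing an independent random threshold for each of the $n$ sets, and is $O(\log n\log m)$-competitive.

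For a wide range of parameters this ratio cannot be improved. We ask how far the *randomness* can be reduced, and we measure it in two ways.

- A *$B$-seed algorithm* runs one of $B$ deterministic algorithms, chosen uniformly. We write $\rho(B)$ for the best ratio of such an algorithm. An algorithm that never tosses more than $\beta$ fair coins is a $2^\beta$-seed algorithm.
- An algorithm uses *$H$ expected tosses* if it tosses fair coins on demand and, on every input, the expected number of tosses is at most $H$.

### 1.2 Related work

The closest work is [AAF] and its development by Awerbuch, Azar, Fiat and Leighton [AAFL96]. Their bounds concern algorithms with no randomness or with unlimited randomness. The name "on-line set cover" is also used for the problem of covering every element at minimum cost [AAABN09]. The recent lower bounds for that problem [DN26, Lev26] concern a different objective and place no limit on randomness.

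Algorithms with few random bits go back to Reingold, Westbrook and Sleator [RWS94]. Cosson and Massoulié [CM24] show that about $2\log n$ bits suffice for an order-optimal ratio in $n$-point metrical task systems, and that $\log n-O(\log\log n)$ bits are necessary. We borrow their view of the seeds as a team of deterministic players. Related results are known for $k$-server [CC26] and for search on a line [Line26].

For our problem, the generic method of sampling a small pool of seeds [New91, BKKK11] gives $O(\log n+\log m)$ bits. We know of no sharper earlier bound, and of no earlier trade-off between randomness and the ratio.

Two of our tools come from the theory of dispersers: the probabilistic construction of expanders, and the random-subset argument behind degree lower bounds. See Radhakrishnan and Ta-Shma [RT00] for both.

### 1.3 Our results

Logarithms are in base two. Throughout,
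$$N=n/k,\qquad L=\log N\cdot\log m .$$
Our upper and lower bounds match in the range
$$n^2\le m\le 2^{\sqrt N}. \tag{$*$}$$
In this range, the optimal ratio with unlimited randomness is $\Theta(L)$.

**Theorem 1.1** *The ratio $\rho(B)$ satisfies the following.*

*(a) If $B<N$ and $m\ge k$, then $\rho(B)=m/k$.*

*(b) Assume $(*)$. Let $d\ge1$ be an integer and $0<\delta\le1/2$. If $(d+\delta)N\le B\le(d+1-\delta)N$, then*
$$\rho(B)=\Theta\big(\min\{N,(k\log m)^{1/d}\}+L\big),$$
*with constants depending only on $d$ and $\delta$.*

*(c) Assume $(*)$. There is an absolute constant $C$ such that, for $CL\le R\le N/24$, the least number of seeds of an $R$-competitive algorithm is $\Theta(N(1+\log k/\log R))$. The least worst-case number of random bits is*
$$\log N+\log\Big(1+\frac{\log k}{\log R}\Big)\pm O(1).$$

Part (a) is an easy observation, and parts (b) and (c) are the main result. For example, $k=\sqrt n$ and $m=n^2$ give the following picture.

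| Seeds | Optimal ratio |
|---|---|
| fewer than $\sqrt n$ | $n^{3/2}$ |
| $1.5\sqrt n$ | $\Theta(n^{1/2})$ |
| $2.5\sqrt n$ | $\Theta(n^{1/4}\log^{1/2}n)$ |
| $3.5\sqrt n$ | $\Theta(n^{1/6}\log^{1/3}n)$ |

Here the ratio $O(\log^2 n)$ takes $\Theta(\sqrt n\log n/\log\log n)$ seeds. We do not determine the shape of the transitions near integer multiples of $N$.

The staircase is caused by overlaps between sets. If every element lies in a single set, then $(1+\delta)N$ seeds already give ratio $O(L)$, for any fixed $\delta>0$ (Section 2.4). The lower bound of [AAF] uses only disjoint sets, so this difference between the two versions is invisible with unlimited randomness.

For expected tosses the trade-off is smooth, and a third logarithmic factor appears.

**Theorem 1.2** *Assume $(*)$ and let $H\ge3$. The optimal ratio with $H$ expected tosses is*
$$\Theta\Big(L\cdot\max\Big\{1,\frac{\log N}{H}\Big\}\Big).$$

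The lower bounds allow unlimited computation. The upper bounds use two graphs that depend only on the parameters and may be known to the adversary. We prove that these graphs exist, but do not construct them efficiently.

Section 2 contains the algorithms and Section 3 the lower bounds. The two sections can be read independently.

## 2 Algorithms and their analysis

### 2.1 Basic definitions

We regard a $B$-seed algorithm as a team of $B$ deterministic *players*. All players see the same input, and each has its own budget $k$. The expected profit of the algorithm is the average profit of the players.

A team of $B_0$ players can be padded to any size $B\ge B_0$ while losing at most a factor of two: repeat each player $\lfloor B/B_0\rfloor$ times and leave the rest idle.

We use two elementary algorithms.

- GREEDY accepts a set from the list of each uncovered element while its budget lasts. It earns the first $k$ elements, so its profit is at least $\min\{k,\mathrm{OPT}\}$.
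- PARTITION divides the sets among $\lceil N\rceil$ players, who accept them at the start. Every element is earned by some player, so the ratio is at most $\lceil N\rceil$.

The main algorithm has two parameters, an integer $d\ge1$ and a real $0<\sigma\le1$. For $m\ge2$ put
$$M=\lceil N\rceil,\quad W=\lfloor\sigma M\rfloor,\quad y=\lceil\log M\rceil,\quad z=\lceil\log m\rceil,\quad Q=10^6\big((kz)^{1/d}+yz\big).$$
We aim for ratio $O(Q/\sigma)$. If $\sigma M<2Q$, PARTITION achieves this. In the construction we may therefore assume $\sigma M\ge2Q$, which gives
$$M\ge W\ge\sigma M/2\ge Q. \tag{1}$$

### 2.2 The Off-line Construction

Before the input begins we fix two bipartite graphs between *tickets* and players. When a ticket is given to a set, all players adjacent to the ticket accept that set. Each ticket is used at most once and each player is adjacent to $k$ tickets, so no player exceeds its budget.

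**Lemma 2.1** *Let $w,D\ge1$ be integers, and let $a\ge1$ and $s_0\le w$ be reals. Suppose that*
$$\Big(\frac{wk}{s}\Big)^{1/D}\Big(\frac{s}{aw}\Big)^{1-1/a}\le\frac1{30}\qquad\text{whenever } a\le s\le s_0. \tag{2}$$
*Then there is a graph with $wk$ tickets and $Dw$ players, each player of degree $k$, in which any $s\le s_0$ tickets have at least $Ds/a$ neighbors.*

*Proof:* Arrange the players in $D$ layers of size $w$. Independently in each layer, deal the tickets uniformly at random, $k$ to each player. Each ticket has $D$ neighbors, so the claim holds for $s\le a$.

Let $a<s\le s_0$ and put $u=s/a\le w$. Fix a set $S$ of $s$ tickets and a set $U$ of at most $Du$ players, with $u_i$ of them in layer $i$. By the inequality of arithmetic and geometric means, the probability that all neighbors of $S$ lie in $U$ is at most
$$\prod_i(u_i/w)^s\le(u/w)^{Ds}.$$
There are at most $(ewk/s)^s$ choices of $S$ and at most $(ew/u)^{Du}$ choices of $U$. The probability of a violation of size $s$ is therefore at most
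$$\Big[e^{1/D+1/a}\Big(\frac{wk}s\Big)^{1/D}\Big(\frac uw\Big)^{1-1/a}\Big]^{Ds}\le\Big(\frac{e^2}{30}\Big)^{Ds}\le4^{-s}.$$
These probabilities sum to less than one. ■

**Lemma 2.2** *The following graphs exist, with every player of degree $k$.*

- *A base graph with $Mk$ tickets and $dM$ players, in which any $s\le M/z$ tickets have at least $dsz/Q$ neighbors.*
- *A reserve graph with $Wk$ tickets and $4dW$ players, in which any $s\le W/Q$ tickets have at least $2ds$ neighbors.*

*Proof:* For the base graph take $w=M$, $D=d$, $a=Q/z$ and $s_0=M/z$. Since $a\ge y$, for $s\ge a$ we have $(aM/s)^{1/a}\le M^{1/a}\le2$. The left side of (2) is thus at most $2(Mk/s)^{1/d}\,s/(aM)$. This expression is non-decreasing in $s$, and at $s_0$ it equals $2(kz)^{1/d}/Q\le1/30$.

For the reserve graph take $w=W$, $D=4d$, $a=2$ and $s_0=W/Q$. The left side of (2) is at most
$$k^{1/(4d)}(s/W)^{1/4}\le(k^{1/d}/Q)^{1/4}\le10^{-3/2}<1/30.\qquad ■$$

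### 2.3 The On-line Algorithm

The team consists of the $dM$ base players, the $4dW$ reserve players, and $dW$ copies of GREEDY.

Reserve tickets are handed out in batches. The *stake* $t_j$ of set $j$ is the size of the largest batch it has received, initially zero. Set $j$ also has a *counter*, initially zero. The algorithm, called TICKETS, is as follows.

1. At the start, give each set its own base ticket. From the reserve tickets form $z$ disjoint *funds*, numbered $0,\dots,z-1$, of $T=\lfloor Wk/z\rfloor$ tickets each.
2. Call an arriving element $v$ *rich* if $|F_v|>M/z$ or $\sum_{j\in F_v}t_j>W/Q$. Otherwise call it *poor*, and add one to the counter of every set in $F_v$.
3. When a counter reaches $(y+i)2^h$, where $0\le i<y$ and $0\le h<z$, its set requests a batch of $2^i$ tickets from fund $h$. The request is granted if the fund still has that many tickets, and is refused otherwise. Simultaneous requests are handled in order of set number.

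The numbers $(y+i)2^h$ are distinct, so step 3 is well defined. The doubling batches are a deterministic counterpart of the geometric thresholds of [AAF] and the multiplicative updates of [AAABN09]. The only random choice is which player to follow.

**Theorem 2.1** *For all $n>k\ge1$, $m\ge2$, integers $d\ge1$ and reals $0<\sigma\le1$, there is an algorithm with at most $d(1+5\sigma)\lceil N\rceil$ seeds and ratio at most $216\,Q/\sigma$.*

### 2.4 The Analysis

Fix an input. Let $P$ be the total profit of all players, divided by $d$.

**Lemma 2.3** *A rich element contributes at least $W/(2Q)$ to $P$. A poor element $v$ contributes at least*
$$\sum_{j\in F_v}\Big(\frac zQ+2t_j\Big),$$
*where the stakes are taken just before $v$ arrives.*

*Proof:* Consider the base tickets of the sets in $F_v$, and the largest batch of each of these sets. All these tickets are distinct, and all their neighbors earn $v$.

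If $v$ is poor, apply both parts of Lemma 2.2. If $v$ is rich, we can select either $\lfloor M/z\rfloor\ge M/(2z)$ of the base tickets or $\lfloor W/Q\rfloor\ge W/(2Q)$ of the reserve tickets. By Lemma 2.2 the contribution is at least $M/(2Q)$ in the first case and at least $W/Q$ in the second. ■

The next lemma shows that a large counter certifies a large profit.

**Lemma 2.4** *If some counter reaches $y2^{h+1}$, where $0\le h<z$, then $P\ge Wk\,y2^h/(4Q)$.*

*Proof:* We first show that fund $h$ hands out at least $T/2$ tickets. Let $i$ be the least integer with $2^i>W/Q$. By (1), $i\ge0$ and $2^i\le2W/Q$. Also $i<y$, since $2^{y-1}\ge M/2>W/Q$.

The set in question requested $2^i$ tickets from fund $h$. Had the request been granted, all later elements of the set would have been rich, and its counter would have stopped below $y2^{h+1}$. So the request was refused. Since $T\ge Wk/(2z)$ and $Q\ge8z$, the number of tickets then left in the fund was less than
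$$2W/Q\le W/(4z)\le T/2.$$

Now credit each term $z/Q+2t_j$ of Lemma 2.3 to the set $j$. We claim that a set receiving $\tau\ge1$ tickets from fund $h$ has total credit at least $\tau\,2^hyz/Q$.

Its requests to this fund grow while the fund shrinks. The granted batches therefore have sizes $1,2,\dots,2^I$ for some $I$, and $\tau<2^{I+1}$.

- If $I=0$, then $\tau=1$. The set lies in at least $y2^h$ poor elements, each of which credits it at least $z/Q$.
- If $I\ge1$, then $2^h$ poor elements of the set arrive between the last two grants, while its stake is at least $2^{I-1}$. They credit it at least $2^{h+I}\ge\tau2^h/2\ge\tau\,2^hyz/Q$.

This proves the claim. Summing over the sets gives
$$P\ge\frac T2\cdot\frac{2^hyz}{Q}\ge\frac{Wk\,y2^h}{4Q}.\qquad ■$$

*Proof of Theorem 2.1:* Let $r$ be the number of rich elements and $c$ the largest final counter. Each set contains at most $c$ poor elements, so $\mathrm{OPT}\le r+kc$. By Lemma 2.3, $r\le2QP/W$.

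Suppose $c\ge2y$. Choose $h\ge0$ with $y2^{h+1}\le c<y2^{h+2}$. Since $c\le m\le2^z$, we have $h<z$, and Lemma 2.4 gives $kc\le16QP/W$.

Suppose instead that $c<2y$. The copies of GREEDY ensure $P\ge W\min\{k,\mathrm{OPT}\}$. Hence either $\mathrm{OPT}\le P/W$, or $kc\le2yP/W\le16QP/W$.

In all cases $\mathrm{OPT}\le18QP/W$. The team has $d(M+5W)\le d(1+5\sigma)M\le6dM$ players. By (1), its average profit is at least
$$\frac P{6M}\ge\frac{W\cdot\mathrm{OPT}}{108\,MQ}\ge\frac{\sigma\cdot\mathrm{OPT}}{216\,Q}.\qquad ■$$

*The upper bounds in Theorem 1.1.* We pad teams as needed. Part (a) is achieved by GREEDY.

For (b), PARTITION gives ratio $O(N)$, which also settles the case $N\le(2d+\delta)/\delta$. For larger $N$, apply Theorem 2.1 with $\sigma=\delta/(10d)$. It uses at most $(d+\delta/2)(N+1)\le B$ seeds and has ratio $O((k\log m)^{1/d}+L)$. Take the better of the two algorithms.

For (c), let $R'=R/10^9$, and choose $C$ large enough that $R'\ge2yz$. Take $\sigma=1$ and $d=1+\lceil\log k/\log R'\rceil$. Then $(kz)^{1/d}\le R'$, so the ratio after padding is at most $432\cdot10^6\cdot2R'\le R$. Every $B\ge6dM$ is therefore enough, and $6dM=O(N(1+\log k/\log R))$.

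*The upper bound in Theorem 1.2.* Take $\sigma=1$ and $d=1+\lceil\log k\rceil$, so that $Q=O(L)$. Under $(*)$ we have $\log k\le\sqrt N$. After padding to a power of two, the algorithm thus uses $\beta=O(\log N)$ tosses.

Let $a\ge0$ be the least integer with $2^{-a}\beta\le H-2$. Toss until a tail appears or $a$ heads have appeared, and run the algorithm only in the second case. The expected number of tosses is at most $2+2^{-a}\beta\le H$. The ratio grows by the factor $2^a\le\max\{1,6\beta/H\}$.

*Disjoint sets.* Suppose every list is a singleton. Take $d=1$ and redefine $Q=10^6yz$. Use any partition of the tickets into groups of $k$ as the base graph. In each of the four reserve layers, join ticket $x$ to player $x\bmod W$. Let each fund be an interval of tickets, handed out consecutively.

A set is now held by one base player, and a batch of size $t$ reaches $4\min\{t,W\}$ reserve players. So Lemma 2.3 still holds. The rest of the analysis uses only that lemma, (1), and $Q\ge8yz$. With $\sigma=\delta/10$ as above, $(1+\delta)N$ or more seeds give ratio $O(yz)$ for fixed $0<\delta\le1$.

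## 3 The lower bounds

An oblivious adversary does not know the seed, but it can simulate all $B$ players while preparing the input. We may therefore let each element depend on the holdings of the whole team.

Suppose first that $B<N$. The team accepts at most $Bk<n$ sets. Present $m$ elements, each listing exactly the sets that no player holds. Some set is never accepted, so $\mathrm{OPT}=m$. A player earns an element only by accepting a new set, so its profit is at most $k$. This proves Theorem 1.1(a).

### 3.1 A bounded number of seeds

When $B\ge N$ the team can hold every set, and this adversary fails. However, if $B<(d+1)N$, some sets have at most $d$ holders. The adversary looks for many such sets whose holders all lie in one small coalition, and directs the demand to them. The team can break up this family by buying further copies of its members. We show that it cannot afford to do so at every scale of demand.

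**Theorem 3.1** *Let $d\ge1$ be an integer, $0<\delta\le1$, $m\ge2n$ and $B\le(d+1-\delta)N$. Put*
$$\ell=\lfloor\log(m/n)\rfloor,\qquad \lambda=(d+1)\ln\frac{d+1}{\delta},\qquad \varepsilon=\Big(\frac{\lambda}{k\ell}\Big)^{1/d}.$$
*Then*
$$\rho(B)\ge\frac1{4\,(\varepsilon+d/B+1/N)}.$$

*Proof:* We may assume $\varepsilon<1$, since $\rho(B)\ge1$. The *level* of a set is the number of players holding it. A set is *light* if its level is at most $d$. Define
$$\Phi=\sum_j\max\{0,\;d+1-\mathrm{level}(j)\}.$$
The levels sum to at most $Bk$, so at all times
$$\delta n\le\Phi\le(d+1)n. \tag{3}$$
In particular, there are always at least $\Phi/(d+1)>0$ light sets.

*Finding a coalition.* We claim that at any moment there is a set $U$ of at most $\varepsilon B+d$ players that contains all holders of at least an $\varepsilon^d$ fraction of the light sets.

Let $u=\lceil\varepsilon B\rceil+d-1$. If $u\ge B$, take all the players. Otherwise choose $u$ players uniformly at random. They include all $g\le d$ holders of a given light set with probability
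$$\prod_{i=0}^{g-1}\frac{u-i}{B-i}\ge\varepsilon^g\ge\varepsilon^d .$$
The claim follows by averaging.

*The input.* The adversary works in rounds. At the start of a round it finds such a coalition $U$. Let $\mathcal C$ be the nonempty family of light sets whose holders all lie in $U$.

Each element of the round lists those members of $\mathcal C$ whose level has not changed since the round began. When no such member remains, the round is *completed* and the next one starts. The adversary generates $n2^\ell\le m$ elements in this way. The actual input will be a prefix of this sequence.

*The on-line profit.* Just before an element arrives, no player outside the current coalition holds a set on its list. Such a player earns the element only by accepting a new set, which it does at most $k$ times in all. On the first $t\ge n$ elements, the average profit is therefore at most
$$(\varepsilon+d/B)\,t+k\le(\varepsilon+d/B+1/N)\,t. \tag{4}$$

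*The number of rounds.* A completed round raises the level of every member of $\mathcal C$. It thus lowers $\Phi$ by at least $|\mathcal C|\ge\varepsilon^d\Phi/(d+1)$, where $\Phi$ is taken at the start of the round. If $r$ rounds are completed, (3) gives
$$\delta n\le(d+1)n\cdot\exp\Big(-\frac{r\varepsilon^d}{d+1}\Big).$$
Hence $r\le\lambda/\varepsilon^d=k\ell$.

*The off-line profit.* For $1\le i\le\ell$, let window $i$ consist of the elements in positions $n2^{i-1}+1,\dots,n2^i$. Some window $i$ contains the last elements of at most $k$ completed rounds, and so meets at most $k+1$ rounds. End the input at $t=n2^i$.

The lists within a round are nested and nonempty, so a single set covers all elements of the round. Choose such a set for each of the $k$ rounds with the most elements in the window. These sets cover at least a $k/(k+1)\ge1/2$ fraction of the window. Thus $\mathrm{OPT}\ge t/4$, and comparison with (4) finishes the proof. ■

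*The lower bound in Theorem 1.1(b).* Here $d/B\le1/N$, the number $\lambda$ depends only on $d$ and $\delta$, and $\ell=\Theta(\log m)$ by $(*)$. Theorem 3.1 gives
$$\rho(B)=\Omega\big(\min\{N,(k\log m)^{1/d}\}\big).$$
The remaining bound $\Omega(L)$ holds for all randomized algorithms, by the case $H=\infty$ of Theorem 3.2 below.

*The lower bound in Theorem 1.1(c).* Suppose $\rho(B)\le R\le N/24$. Since $m/k>R$, part (a) gives $B\ge N$. Apply Theorem 3.1 with $\delta=1$ and $d=\lceil B/N\rceil\le2B/N$. We have $\lambda^{1/d}\le(d+1)^{2/d}\le4$, so
$$\frac1{4R}\le4k^{-1/d}+\frac3N\le4k^{-1/d}+\frac1{8R}.$$
Thus $k^{1/d}\le32R$. As $B\ge dN/2$, we obtain
$$B\ge N\cdot\max\Big\{1,\frac{\log k}{2\log(32R)}\Big\}.$$
The upper bound holds for every $B$ beyond a constant multiple of this quantity, and in particular for the next power of two. This gives the statement about bits.

### 3.2 A bounded expected number of tosses

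An algorithm with few expected tosses may have any number of possible runs, so the adversary cannot avoid them all. It can, however, avoid the runs that have tossed few coins. We combine this with the random halving construction of [AAF], which limits the profit of the other runs.

**Theorem 3.2** *Let $b,p\ge1$ be integers with $kp4^b\le n$ and $kb^22^{p+1}\le m$. For $1\le H\le\infty$, every algorithm using $H$ expected tosses has ratio at least*
$$\frac{bp}{10}\cdot\max\Big\{1,\frac bH\Big\}.$$

*Proof:* Given a prefix of the input, simulate the algorithm on it with each string in $\{0,1\}^b$ as its first $b$ tosses. Halt a simulation if it asks for another toss. Call a set *exposed* if one of these simulations has accepted it. Exposure depends only on the prefix and is permanent. At most $k2^b$ sets are ever exposed.

*The input.* There are $p$ phases of $b$ steps each. Phase $i$ uses $k$ fresh groups of $4^b$ sets. All these sets are *alive* in the first step of the phase. After each step, a uniformly random half of the live sets of each group stay alive, and none is alive after the phase ends.

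In each step of phase $i$, each group of the phase issues $q_i=b2^i$ elements. The list of an element consists of the live sets of its group that are not exposed just before it arrives. If there are none, the element is omitted.

The construction uses $kp4^b\le n$ sets and fewer than $kb^22^{p+1}\le m$ elements. It is independent of the algorithm's actual tosses. Let $I_i$ be the prefix that ends with phase $i$.

*The off-line profit.* In the last step of phase $i$, each group has $2^{b+1}$ live sets. At most $k/2$ groups can have all of these exposed by the end of the phase. Each other group issues all its $bq_i$ elements, and one set covers them. Hence, for every outcome of the halvings,
$$\mathrm{OPT}(I_i)\ge kbq_i/2. \tag{5}$$

*The on-line profit.* Run the algorithm on $I_p$. Call an acceptance *early* if at most $b$ coins were tossed before it, and *late* otherwise. A set accepted early is exposed from then on, so it earns at most the current element. Early acceptances thus earn at most $k$ in all.

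Let $X_i$ be the number of sets of phase $i$ that are accepted late, and put $\mu=\min\{1,H/b\}$. By Markov's inequality, more than $b$ coins are tossed with probability at most $\mu$. Therefore
$$\sum_i E[X_i]\le k\mu .$$

Condition on the whole history up to the acceptance of a set of phase $i$. The set survives each subsequent halving with probability at most $1/2$. The expected number of steps in which it is alive from then on, counting the current one, is at most $1+\frac12+\frac14+\dots=2$. So it earns at most $2q_i$ in expectation, and the expected profit on $I_i$ is at most
$$k+2\sum_{h\le i}q_h\,E[X_h]. \tag{6}$$

Suppose the algorithm is $R$-competitive. By (5), the quantity (6) is at least $kbq_i/(2R)$. Divide by $q_i$ and sum over $i$. Since $\sum_i1/q_i\le1/b\le\mu$ and $\sum_{i\ge h}q_h/q_i\le2$, we get
$$\frac{kbp}{2R}\le k\mu+4\sum_hE[X_h]\le5k\mu .$$
Thus $R\ge bp/(10\mu)$. ■

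*The lower bound in Theorem 1.2.* If $N<16$, then $(*)$ bounds $n$ and $m$, and there is nothing to prove. Otherwise take $b=\lfloor\frac14\log N\rfloor$ and $p=\lfloor\frac14\log m\rfloor$. By $(*)$,
$$p4^b\le N\qquad\text{and}\qquad kb^22^{p+1}\le n\,m^{1/4}\le m.$$
Theorem 3.2 now gives ratio $\Omega(L\max\{1,(\log N)/H\})$. With $H=\infty$ this is the bound $\Omega(L)$ used in Section 3.1. This completes the proofs of Theorems 1.1 and 1.2.

## References

[AAABN09] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The Online Set Cover Problem. *SIAM Journal on Computing*, 39(2), 2009.

[AAF] B. Awerbuch, Y. Azar, and A. Fiat. Competitive Algorithms for On-line Set Cover or How to Beat Murphy's Law. Manuscript.

[AAFL96] B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton. Making Commitments in the Face of Uncertainty: How to Pick a Winner Almost Every Time. In *Proc. 28th ACM Symp. on Theory of Computing*, 1996.

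[BKKK11] H.-J. Böckenhauer, D. Komm, R. Královič, and R. Královič. On the Advice Complexity of the $k$-Server Problem. In *Proc. 38th ICALP*, 2011.

[CC26] C. Coester and R. Cosson. Randomized $k$-Server in Polynomial Time. arXiv:2605.01497, 2026.

[CM24] R. Cosson and L. Massoulié. Barely Random Algorithms and Collective Metrical Task Systems. arXiv:2403.11267, 2024.

[DN26] I. Doron-Arad and J. Naor. A Tight $\widetilde\Omega(\sqrt m)$ Information-Theoretic Lower Bound for Randomized Online Set Cover. arXiv:2609.12183, 2026.

[Lev26] R. Levin. An $\widetilde\Omega(\log n\log m)$ Information-Theoretic Lower Bound for Randomized Online Set Cover. arXiv:2609.20610, 2026.

[Line26] A Time-randomness Trade-off for Search on a Line. arXiv:2612.17040, 2026.

[New91] I. Newman. Private vs. Common Random Bits in Communication Complexity. *Information Processing Letters*, 39(2), 1991.

[RT00] J. Radhakrishnan and A. Ta-Shma. Bounds for Dispersers, Extractors, and Depth-Two Superconcentrators. *SIAM Journal on Discrete Mathematics*, 13(1), 2000.

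[RWS94] N. Reingold, J. Westbrook, and D. D. Sleator. Randomized Competitive Algorithms for the List Update Problem. *Algorithmica*, 11(1), 1994.
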